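# Optimal Dynamic Bucketing and Faster Window Queries for Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** DB-LSH answers a $c^2$-approximate nearest neighbor query in $O(n^{\rho^*}d\log n)$ time with an index of size $O(n^{1+\rho^*}\log n)$, assuming that window queries cost $O(\log n)$ per candidate. We improve both its reduction to windows and the window queries themselves. Under the same assumption, we obtain ratio $c$ and remove the factor $n^{\rho^*}$ from either the time or the size. In polylogarithmic projected dimension we remove it from both. In dimension $\kappa\ln n$ our exponent is $\kappa^{1-c^2+o(1)}$, which we prove optimal for linear projections with query-centric buckets. Without any assumption, we answer window queries in dimension $\kappa\log n$ in time $n^{1-\kappa^{-o(1)}}$ and space $n^{1+\delta}$, improving the published time $n^{1-1/O(\kappa\log\kappa)}$. The same tool answers $(1+\epsilon)$-near neighbor queries with concentrated distances in time $n^{1-\epsilon^{o(1)}}$, where hashing requires $n^{1-O(\epsilon)}$.

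**Index Terms:** locality-sensitive hashing, approximate nearest neighbor search, window queries.

## I. Introduction

Nearest neighbor search asks for the data point closest to a query. In high dimensions one usually accepts a point that is at most $c$ times farther away, called a $c$-ANN. Locality-sensitive hashing (LSH) [2] is the standard way to find one in sublinear time.

DB-LSH, due to Tian, Zhao and Zhou [1], projects the data into spaces of dimension $K=O(\log n)$ and retrieves candidates from cubes centered at the projected query. Its main theorem [1, Theorem 2] gives the first row of Table I. The exponent $\rho^*$ is a positive constant that decreases with the bucket width.

The proof of that theorem reduces ANN search to window queries and then charges $O(\log n)$ for each candidate returned by an R\*-tree. We call this accounting the *window model*. It is an assumption. Indeed, $\rho^*$ can be made arbitrarily small for every $c>1$. But under the Strong Exponential Time Hypothesis, there is a $c>1$ for which quadratic preprocessing does not permit query time $n^{0.9}$ [5, Corollary 1.3]. The theorem thus leaves two questions: how efficient the reduction can be, and how fast its windows can actually be answered.

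**Table I. Costs in the window model.** Here $\rho>0$ is any constant and $K_c=\Theta((\log n)^{c^2/(c^2-1)}\sqrt{\log\log n})$.

| Method | Ratio | Dimension | Query time | Index size |
|---|---|---|---|---|
| DB-LSH [1] | $c^2$ | $O(\log n)$ | $O(n^{\rho^*}d\log n)$ | $O(n^{1+\rho^*}\log n)$ |
| Corollary 1(a) | $c$ | $O(\log n)$ | $O(d\log n+\log^2n)$ | $O(n^{1+\rho}\log n)$ |
| Corollary 1(b) | $c$ | $O(\log n)$ | $O(d\log n+n^\rho\log^2n)$ | $O(n\log n)$ |
| Corollary 1(c) | $c$ | $O(K_c)$ | $O(K_c(d+\log n))$ | $O(nK_c)$ |

Our contributions are as follows.

- We strengthen the main theorem of [1] in its own model, as shown in Table I (Theorem 2).
- We prove that the resulting trade-off between dimension and cost is optimal for linear projections with query-centric buckets (Theorem 3).
- We give an unconditional window index for dimension $\kappa\log n$, with space $O(n^{1+\delta})$ and query time $O(n^{1-\eta})$, where $\eta=2^{-O_\delta(\sqrt{\log\kappa}\log\log\kappa)}$ (Theorem 4). This saving eventually exceeds every inverse power of $\kappa$.
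- We go below the optimal hashing trade-off for small $c-1$ when the distances are concentrated (Theorem 5). This covers the random instances on which that trade-off is tight.

Theorem 2, like the theorem it improves, depends on the window model. Theorems 4 and 5 do not. We do not improve the exponent of [3], [4] for *arbitrary* Euclidean inputs on a RAM. The results are theoretical, and their constants are not practical.

Section II reviews earlier work, and Section III gives definitions. Sections IV and V present and analyze the reduction. Section VI contains the unconditional results, and Section VII concludes.

## II. Related Work

### A. LSH Methods

**Optimal hashing.** Data-dependent hashing attains the exponent $1/(2c^2-1)$ [3]. More generally, space $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$ are attainable when
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1},$$
and this is optimal for list-of-points structures on random instances [4]. Function inversion improves the low-space end of this curve [24].

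**Dynamic bucketing.** QALSH [12] introduced query-centric buckets. Successors of DB-LSH, such as PDET-LSH [10], change the index but retain the geometric sequence of search radii. Our candidate rule is collision counting [11] with a threshold close to $K$. Enumerating the failed tests is related to the reduction of Chen and Williams to orthogonal vectors [14].

**Embeddings.** Embedding $\ell_2$ into $\ell_\infty$ of polylogarithmic dimension for proximity search is due to Indyk [13]. Corollary 1(c) is a quantitative form of that idea, and Theorem 3 shows that its exponent is the right one. Our proof adds an independent Gaussian to a set of nearly extremal variables, as in the study of multiple peaks [22]. Small-ball bounds in the opposite direction appear in [25].

### B. Window Queries and Algebraic Methods

**Moderate dimensions.** In dimension $\kappa\log n$, Chan [6] obtains query time $n^{1-1/O(\kappa\log\kappa)}$ with space $n^{1+\delta}$. Later worst-case structures for the Boolean case also have savings of about $1/\kappa$ [7], [8]. For a *batch* of $n$ queries, the polynomial method saves $1/O(\log\kappa)$ [6], [9]. Batches of near neighbor queries can likewise be answered faster than by hashing [15], [16].

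**Borrowed tools.** We use the range tree of [6], the Razborov–Smolensky polynomials and grouping of [9], and the powering of [15]. The new ingredient is a way to evaluate these polynomials for a single query. It resembles matching vector codes [17] and interference alignment [18]. It was also suggested by the sharing of products in Schönhage's identity [19], which, as we recall, Alman and Vassilevska Williams have applied to thin matrix products.

## III. Preliminaries

### A. Problem Definitions

Let $\mathcal D\subset\mathbb R^d$ have $n$ points, with $n$ sufficiently large. We use a real RAM with Gaussian sampling. The query is independent of the random choices of the index. The ratio $c>1$ is fixed, and $\log$ has base 2. As in [1], index sizes exclude the projection vectors.

**Definition 1 ($c$-ANN).** Given $q$, return $o\in\mathcal D$ with $\|o-q\|\le c\min_{o'\in\mathcal D}\|o'-q\|$.

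**Definition 2 ($(r,c)$-NN).** If some data point is within distance $r$ of $q$, return a data point within distance $cr$.

**Definition 3 (Window model).** A window is a product of intervals, which may be open, closed or unbounded. For $K\ge\ln n$, an index on $N\le\operatorname{poly}(n)$ points in dimension $K$ occupies $O(NK)$ words. It reports the points of a window in unspecified order, at a cost of $O(K)$ to start and $O(K)$ per point.

For $K=\Theta(\log n)$, this is the accounting of [1].

### B. Gaussian Projections

Let $\gamma$ denote standard Gaussian measure, and put $\psi(x)=\Pr[|Z|>x]$ for $Z\sim N(0,1)$. Besides standard tail bounds, we use two published results.

- **Gaussian correlation [20].** If $A,B$ are convex and symmetric about the origin, then $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$.
- **Prékopa's theorem [21].** Marginals of log-concave functions are log-concave.

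For $h(o)=\langle g,o\rangle$ with $g\sim\gamma$, the event $|h(o)-h(q)|>t$ has probability $\psi(t/\|o-q\|)$.

**Observation 1.** For large $\kappa$, put $p_f=16/\kappa$, define $w$ by $\psi(w/c)=p_f$, and put $p_n=\psi(w)$. Then
$$p_n=\Theta\big(\kappa^{-c^2}(\ln\kappa)^{(c^2-1)/2}\big).$$

*Proof.* For $x\ge1$ we have $\psi(x)=\Theta(e^{-x^2/2}/x)$. Thus $x=w/c$ satisfies $x=\Theta(\sqrt{\ln\kappa})$ and $e^{-x^2/2}=\Theta(p_fx)$. Hence $p_n=\Theta((p_fx)^{c^2}/x)$. ∎

## IV. Our Method

### A. Overview

We use one projection $(h_1,\dots,h_K)$ with independent Gaussian rows, and allow a few coordinates to miss the bucket. Let $K=\kappa\ln n$, where $\kappa$ exceeds a sufficiently large constant depending on $c$.

Split the coordinates into sets $I_u,I_q$ of arbitrary sizes $K_u,K_q$, and put
$$j_u=\lfloor50p_nK_u\rfloor,\quad j_q=\lfloor50p_nK_q\rfloor,\quad L_u=\binom{K_u}{j_u},\quad L_q=\binom{K_q}{j_q}.$$
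Let $J_u$ and $J_q$ range over the $j_u$-subsets of $I_u$ and the $j_q$-subsets of $I_q$. We return a point minimizing
$$\Delta(o)=\min_{J_u,J_q}\ \max_{i\notin J_u\cup J_q}|h_i(o)-h_i(q)|.$$
The index enumerates $J_u$, and the query enumerates $J_q$.

### B. Indexing Phase

**Constructing records.** For each pair $(o,J_u)$, create a record with $2K$ coordinates $(x_i,y_i)_{i\le K}$. Set $x_i=y_i=h_i(o)$ for $i\notin J_u$. For $i\in J_u$, use the sentinels $x_i=-\infty$ and $y_i=+\infty$.

**Sampling levels.** Let $R_0$ contain all records. As in a skip list [23], $R_{l+1}$ keeps each record of $R_l$ independently with probability $1/2$. Build a window index on each nonempty level.

### C. Query Phase

For a fixed $J_q$, the *score* of $(o,J_u)$ is the maximum in the definition of $\Delta$. For $t>0$, the score is less than $t$ exactly when the record lies in the window
$$x_i<h_i(q)+t,\qquad y_i>h_i(q)-t\qquad(i\notin J_q).$$

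**Algorithm 1 ($c$-ANN query).**

1. Compute $h_1(q),\dots,h_K(q)$.
2. For each $J_q$, set $t=\infty$ and visit the levels from the highest to $R_0$. At each level, report all records of score less than $t$, and lower $t$ to the least score found. Stop if $t=0$.
3. Return the data point of a record with the least score over all $J_q$.

The algorithm needs no initial radius and no bound on the spread of the data.

## V. Theoretical Analysis

### A. Quality Guarantees

**Theorem 1.** *Algorithm 1 returns a $c$-ANN with probability at least $0.9$.*

*Proof.* After level $l$, the value $t$ is the least score in $R_l$. The algorithm therefore minimizes $\Delta$.

Let $o^*$ be a nearest point and let $r^*=\|o^*-q\|$. Say that $o$ *misses* coordinate $i$ if $|h_i(o)-h_i(q)|>wr^*$. Consider two events.

- **E1:** $o^*$ misses at most $j_u$ coordinates of $I_u$ and at most $j_q$ of $I_q$.
- **E2:** Every point farther than $cr^*$ misses more than $j_u+j_q$ coordinates.

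By Markov's inequality, E1 fails with probability at most $2/50$.

A far point misses each coordinate independently with probability at least $p_f$, and $p_fK=16\ln n$. Observation 1 gives $100p_n\le p_f$, so $j_u+j_q\le8\ln n$. By the Chernoff bound, E2 fails with probability at most $ne^{-2\ln n}=1/n$.

When both events hold, $\Delta(o^*)\le wr^*<\Delta(o)$ for every far point $o$. ∎

### B. The Bound of $\rho$

**Lemma 1.** *We have $L_u\le n^{\rho K_u/K}$ and $L_q\le n^{\rho K_q/K}$, where*
$$\rho=50p_n\kappa\ln\frac{e}{50p_n}=O\big(\kappa^{1-c^2}(\ln\kappa)^{(c^2+1)/2}\big).$$

*Proof.* Use $\binom mj\le(em/j)^j$, whose right side increases for $j\le m$, and then Observation 1. ∎

### C. Complexity Analysis

**Theorem 2.** *In the window model, Algorithm 1 answers a $c$-ANN query with probability at least $0.9$. With $\rho$ as in Lemma 1, the expected query time and index size are*
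$$O\big(Kd+n^{\rho K_q/K}K\log n\big)\qquad\text{and}\qquad O\big(n^{1+\rho K_u/K}K\big).$$

*Proof.* In expectation, the levels hold $2nL_u$ records and $O(\log n)$ levels are nonempty.

Fix $J_q$, condition on $R_l$, and sort its records by score. The records reported at level $l$ have scores below every score in $R_{l+1}$. They form an initial run of unsampled records, whose expected length is at most 1.

Each $J_q$ thus costs $O(K\log n)$ in expectation, and projecting $q$ costs $O(Kd)$. Now apply Theorem 1 and Lemma 1. ∎

**Corollary 1.** *The last three rows of Table I hold.*

*Proof.* For (a) and (b), take $\kappa$ to be a large constant, with $K_q=0$ and $K_u=0$ respectively. For (c), take $K=K_c$ with a large enough constant. Observation 1 then gives $50p_nK<1$, so $L_u=L_q=1$ in the proof of Theorem 2. ∎

**Remark 1.** By Observation 1, DB-LSH in dimension $\kappa\ln n$ has exponent $\kappa^{1-c^2+o(1)}$ for ratio $c^2$. For that ratio, Theorem 2 gives $\kappa^{1-c^4+o(1)}$.

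### D. Optimality

Correlated projections or unequal side lengths might seem to offer a better exponent. The following inequality rules this out.

**Lemma 2.** *For $0<\sigma<\theta<1$ there is a constant $C$ with the following property. If $P=\{x\in\mathbb R^d:|\langle x,v_i\rangle|\le1\text{ for }i\le K\}$ satisfies $\gamma(P)\ge e^{-F}$, where $1\le F\le K$, then*
$$\gamma(\theta P)\ge\exp\big(-CK(F/K)^{\sigma^2}\big).$$

*Proof.* Put $u=\ln(K/F)$. Scaling within the span of the $v_i$ gives $\gamma(\theta P)\ge\theta^K\gamma(P)$. We may therefore assume that $u$ is large, and $o(1)$ will refer to $u\to\infty$. Set
$$\beta=\frac{\sigma+\theta}2,\quad\beta'=\sqrt{1-\beta^2},\quad m=\lceil Ke^{-\beta^2u}\rceil,\quad m'=m\lceil u\rceil\le K.$$
Define $a$ by $\psi(a)=4F/m$, so that $a=(1+o(1))\beta'\sqrt{2u}$. Let $G\sim\gamma$, and write $x_V$ for the projection of $x$ onto a subspace $V$.

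*Step 1: likely constraints lie near a small subspace.* Suppose that
$$\Pr\big[|\langle G,v_i\rangle|\le s\text{ for all }i\in I\big]\ge e^{-3F}.$$
Then all $v_i$ with $i\in I$ are within distance $s/a$ of the span of at most $m$ of them.

Otherwise we could choose $m$ of them, each farther than $s/a$ from the span of its predecessors. Given the preceding inner products, each new inner product with $G$ is normal with standard deviation greater than $s/a$. It lies in $[-s,s]$ with probability at most $1-\psi(a)$. The joint probability would be at most $e^{-4F}$, a contradiction.

*Step 2: two convex sets.* Let $f(x)$ be the probability that both points $\beta x\pm\beta'G$ lie in $P$. Gaussian correlation in $\mathbb R^{2d}$ gives $\int f\,d\gamma\ge e^{-2F}$. The function $f$ is even, and it is log-concave by Prékopa's theorem. Thus $A=\{f\ge e^{-3F}\}$ is symmetric and convex, with $\gamma(A)\ge e^{-2F}-e^{-3F}\ge e^{-3F}$.

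Put $I(x)=\{i:|\langle x,v_i\rangle|\ge\beta\}$. If both points $\beta x\pm\beta'G$ lie in $P$, then $|\langle G,v_i\rangle|\le\beta'$ for all $i\in I(x)$. For $x\in A$, apply Step 1 to $I(x)$ with $s=\beta'$, and to all indices with $s=1$. We obtain a subspace $V_0$, spanned by at most $2m$ of the $v_i$, such that
$$\operatorname{dist}(v_i,V_0)\le\beta'/a\ \text{ for }i\in I(x),\qquad\operatorname{dist}(v_i,V_0)\le1/a\ \text{ for all }i.\tag{1}$$

Let $\mathcal V$ be the family of subspaces spanned by at most $m'$ of the $v_i$. Then $|\mathcal V|\le(eK/m')^{m'}\le e^{\beta^2um'}$. With $b=1+\sqrt{2\beta^2u+2}$, put
$$B=\{x:\|x_V\|^2\le b^2m'\text{ for all }V\in\mathcal V\}.$$
This set is symmetric and convex. The tail bound $\Pr[\|G_V\|>\sqrt{m'}+t]\le e^{-t^2/2}$ and a union bound give $\gamma(B)\ge1/2$.

*Step 3: enlarging the subspace.* Fix $x\in A\cap B$ and put
$$b'=b\sqrt{m'/(m'-2m)}=(1+o(1))\beta\sqrt{2u}.$$
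Start with $V=V_0$, and let $v_i^\perp$ be the component of $v_i$ orthogonal to the current $V$. While some $i$ satisfies $|\langle x,v_i^\perp\rangle|>b'\|v_i^\perp\|$, add $v_i$ to $V$.

Each addition increases $\|x_V\|^2$ by more than $b'^2$. Since $x\in B$, there are fewer than $m'-2m$ additions, and the final $V$ belongs to $\mathcal V$. Put $y=x-x_V$ and $\xi=(\theta-\beta)/2$. For large $u$, (1) gives
$$|\langle y,v_i\rangle|\le\beta+\xi\ \text{ for }i\in I(x),\qquad|\langle y,v_i\rangle|\le1/\beta'\ \text{ for all }i.$$

*Step 4: shrinking.* Let $t\in[\theta,1]$, let $x\in tP\cap A\cap B$, and put $\lambda=\xi\beta'$. Consider $x'=x-\lambda x_V=(1-\lambda)x+\lambda y$. For $i\in I(x)$,
$$|\langle x',v_i\rangle|\le(1-\lambda)t+\lambda(\beta+\xi)\le t-\lambda\xi.$$
For the other indices, $|\langle x',v_i\rangle|\le\beta+\xi\le t-\lambda\xi$. Hence $x'\in(t-\lambda\xi)P$.

For a fixed $V$, the map $x\mapsto x-\lambda x_V$ does not increase norms and has determinant at least $2^{-m'}$. Taking preimages therefore multiplies Gaussian measure by at most $2^{m'}$. Together with Gaussian correlation, this gives
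$$\tfrac12e^{-3F}\gamma(tP)\le\gamma(tP\cap A\cap B)\le|\mathcal V|\,2^{m'}\gamma((t-\lambda\xi)P).$$
A constant number of these steps brings $t$ from 1 to at most $\theta$. The total loss in the logarithm of the measure is $O(F+um')=O(u^2Ke^{-\beta^2u})=O(Ke^{-\sigma^2u})$. ∎

A *linear scheme* draws $\operatorname{poly}(n)$ linear maps into $\mathbb R^K$, independently of the data. A *probe* names at most $B$ axis-parallel boxes with arbitrary side lengths, each centered at the image of $q$ under one of the maps. It reports the data points in their union in unspecified order, and may be abandoned at any time.

Probes may be adaptive. They are the scheme's only access to the data, and its answer must be a reported point. Let $T$ bound the number of probes plus reports. At a fixed radius, DB-LSH is a linear scheme with $B=1$. Our windows with $t=wr$ give one with $B=L_u$ and $T=L_q+1$.

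**Theorem 3.** *For $c>1$ and $\varepsilon>0$ there is $c_0>0$ such that the following holds for $d\ge(\ln n)/c_0$ and $K=\kappa\ln n$, $\kappa\ge1$. Every linear scheme that answers $(r,c)$-NN queries with probability at least $1/10$ satisfies*
$$20BT\ge n^{c_0\kappa^{1-c^2-\varepsilon}}.$$

*Proof.* Choose $\sigma<\theta<1/c$ with $\sigma^{-2}=c^2+\varepsilon$, and put $F=c_0K\kappa^{-1/\sigma^2}$. The claim is $20BT\ge e^F$. We may assume $F\ge1$, which makes $K$ polylogarithmic. Take $c_0\le1/4$, and suppose that $20BT<e^F\le n^{1/4}$.

Let $q=0$ and $o^*\sim N(0,I)$. Draw the other $n-1$ points independently from $N(0,\theta^{-2}I)$. After rescaling, take $r=(1+\xi)\sqrt d$, where $\xi>0$ satisfies $(1-\xi)/\theta>c(1+\xi)$. For small $c_0$, with probability $1-o(1)$, the point $o^*$ is within $r$ and all others are beyond $cr$.

Call a box *heavy* if its preimage $P$ has $\gamma(P)\ge e^{-F}$. By Lemma 2, a heavy box contains a far point with probability
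$$\gamma(\theta P)\ge\exp(-Cc_0^{\sigma^2}\ln n)\ge n^{-1/2}.$$
Round each side of a box down so that its slab has far-point probability a multiple of $1/n$. This loses probability at most $K/n$ and leaves $\operatorname{poly}(n)(n+1)^K$ boxes. By Chernoff and union bounds, with probability $1-o(1)$ every heavy box contains more than $n^{1/4}>T$ far points.

Let each probe report $o^*$ last. Compare the execution with the one in which $o^*$ is deleted, truncated at cost $T$. The latter names at most $BT$ boxes, all independent of $o^*$. The executions agree until $o^*$ is reported. That requires a probe to exhaust its far points, so $o^*$ must lie in one of these boxes that is not heavy. The success probability is at most $BTe^{-F}+o(1)<1/10$, a contradiction. ∎

In particular, for $d=\omega(\log n)$, polylogarithmic $BT$ requires $K\ge(\log n)^{c^2/(c^2-1)-o(1)}$. This matches Corollary 1(c).

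## VI. Window Queries Without the Assumption

### A. Merging Table Lookups

Suppose that we want the sum of one entry from each of $D$ tables, each with $A$-bit addresses. Tabulating all sums requires addresses of $DA$ bits. When the entries are long vectors, much shorter addresses suffice.

Let $\mathbb F$ be a field containing a primitive $Q$-th root of unity $\omega$.

**Lemma 3.** *Let $A\ge D^2$, $Q\ge3200A$, $b\ge1$ and $U=\mathbb Z_Q^{D\times b}$. There is a set $U^*\subseteq U$ with $|U^*|\ge(1-D2^{-b})|U|$ and the following property.*

*Any tables $X_1,\dots,X_D:\{0,1\}^A\to\mathbb F^{U^*}$ can be encoded linearly into $|U|$ arrays with addresses of at most $201bA\lceil\log Q\rceil$ bits. Given $a_1,\dots,a_D$, the vector $\sum_jX_j(a_j)$ is a fixed linear function of one entry from each array. The positions read depend only on $a_1,\dots,a_D$.*

*Proof.* Put $\ell=200A$. Choose vectors $\beta_a\in\{\pm1\}^\ell$, for $a\in\{0,1\}^A$, with $|\langle\beta_a,\beta_{a'}\rangle|\le\ell/8$ whenever $a\ne a'$. They exist because a random choice fails with probability at most $4^Ae^{-\ell/128}<1$.

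Let $I\subset\mathbb Z_Q$ consist of the residues of the integers in $[-Q/8,Q/4]$. Let $U^*$ consist of the matrices with no row in $I^b$. Since $|I|\le Q/2$, it has the required size. Represent residues by $0,\dots,Q-1$.

For $s\in U$, the array $H_s$ is indexed by $\mu\in\mathbb Z_Q^{D\times D}$ and $p=(p_1,\dots,p_b)\in(\mathbb Z_Q^\ell)^b$. This takes $(D^2+b\ell)\lceil\log Q\rceil$ bits. Define
$$H_s[\mu,p]=\sum_{j=1}^D\sum_a\sum_{u\in U^*}X_j(a)_u\;\omega^{\langle u,s\rangle+\sum_{i=1}^b\lfloor u_{ji}/\ell\rfloor\left(\langle\beta_a,p_i\rangle-(\mu s)_{ji}\right)}.$$
The query reads $H_s$ at
$$\mu_{jj'}=\langle\beta_{a_j},\beta_{a_{j'}}\rangle,\qquad p_i(s)=\sum_{j'}s_{j'i}\beta_{a_{j'}}.$$
After this substitution, the exponent in the term $(j,a,u)$ is $\langle u',s\rangle$, where
$$u'_{j'i}=u_{j'i}+\lfloor u_{ji}/\ell\rfloor\,\langle\beta_a-\beta_{a_j},\beta_{a_{j'}}\rangle.$$
If $a=a_j$, then $u'=u$. If $a\ne a_j$, then for every $i$,
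$$u'_{ji}=(u_{ji}\bmod\ell)+\lfloor u_{ji}/\ell\rfloor\langle\beta_a,\beta_{a_j}\rangle\in[-Q/8,\;Q/8+\ell].$$
In that case row $j$ of $u'$ lies in $I^b$, so $u'\notin U^*$. Orthogonality of characters now gives, for every $u\in U^*$,
$$\frac1{|U|}\sum_{s\in U}\omega^{-\langle u,s\rangle}H_s[\mu,p(s)]=\sum_jX_j(a_j)_u.\qquad∎$$

**Lemma 4.** *Let $h$ be large, and put $E=2^{h^2}$ and $Q=E-1$. There are integers $m\le m'\le(1+1/h)m$ and $W\le2^\Lambda$, with $\Lambda=2^{O(h\log h)}$, and linear maps $\mathcal E:\mathbb F^{m\times E}\to\mathbb F^W$ and $\mathcal R:\mathbb F^{m'}\to\mathbb F^m$, with the following property. Each $v\in\{0,1\}^E$ has a list $S_v$ of $m'$ positions such that*
$$Xv=\mathcal R\big(\mathcal E(X)|_{S_v}\big)\qquad\text{for all }X.$$

*Proof.* The product $Xv$ is a sum of $E$ lookups with one-bit addresses. Put $D=2^h$ and $b=2h$. By induction on $l$, we encode $D^l$ such tables with values in $\mathbb F^{m_l}$ into $m_l'$ arrays with $A_l$-bit addresses. A query reads one entry per array and applies a fixed linear decoder. Start with $m_0=m_0'=1$ and $A_0=D^2$.

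For the inductive step, take $D^{l+1}$ tables with values in $\mathbb F^{m_l\times U^*}$. Split the tables into $D$ groups, and split their values into slices indexed by $U^*$. Encode slice $u$ of group $j$ into arrays $H_e^{j,u}$, for $e\le m_l'$.

The decoder is fixed and linear. It therefore suffices to find, for every $e$ and $u$, the sum over $j$ of the requested entries of $H_e^{j,u}$. Their addresses do not depend on $u$. For each $e$, apply Lemma 3 to the $D$ tables $a\mapsto(H_e^{j,u}[a])_{u\in U^*}$. This gives
$$m_{l+1}=m_l|U^*|,\qquad m'_{l+1}=m'_l|U|,\qquad A_{l+1}=402h^3A_l.$$

After $h$ steps, $A_h=2^{O(h\log h)}$, so $Q\ge3200A_l$ holds throughout. Also $m_h/m'_h\ge1-h2^{-h}$ and $\log m'_h\le2h^42^h$. Take $W=m'_h2^{A_h}$. ∎

### B. Evaluating Many Polynomials

**Lemma 5.** *Fix $\delta,\zeta\in(0,1)$ and $C\ge16$. There is $\nu=2^{-O_{\delta,\zeta}(\sqrt{\log C}\log\log C)}$ such that, for all large $N$, there are an even $k\ge\nu\log N$ and an integer $M$, with $2^kM\le N^\delta$, for which the following hold.*

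1. *There are at most $N^{\delta/2}$ monomials of degree at most $k$ in $C\log N$ variables.*
2. *Any $M$ polynomials in these monomials, over $\mathbb F_2$ or $\mathbb R$, can be preprocessed in $O(N^\delta)$ time and space. They can then be evaluated at a common Boolean point in total time $O(2^{\zeta k}M)$.*

*Proof.* Use Lemma 4 over $\mathbb F_{2^{h^2}}$ or $\mathbb C$, and put $\nu=\delta/(8\Lambda)$. Choose $h=O_{\delta,\zeta}(\sqrt{\log C})$ so large that
$$E\ge Ch/\nu+2,\qquad(e(h+1))^{1/h}(1+1/h)\le2^{\zeta/2}.$$
The objects in Lemma 4 have size independent of $N$. Let $k$ be a multiple of $2h$ between $\nu\log N$ and $2\nu\log N$, and let $M=m^k$.

Split the variables into $k/h$ blocks of at most $E-1$ variables. For block $j$, let $v_j\in\{0,1\}^E$ list its values and the constant 1, padded with zeros. Pad each monomial to $k$ factors with ones, and sort the factors by block. The resulting nondecreasing sequence $\pi$ of block numbers is its *pattern*. There are at most
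$$\binom{k+k/h}{k/h}\le(e(h+1))^{k/h}$$
patterns.

The terms with pattern $\pi$ form a multilinear form in $v_{\pi_1},\dots,v_{\pi_k}$. Index the polynomials by $[m]^k$. Their coefficients for $\pi$ then form a tensor $X_\pi\in(\mathbb F^{m\times E})^{\otimes k}$. Store $\mathcal E^{\otimes k}X_\pi$.

To evaluate, read this tensor on $S_{v_{\pi_1}}\times\dots\times S_{v_{\pi_k}}$ and apply $\mathcal R^{\otimes k}$. The $k$-th tensor power of the identity in Lemma 4 shows that this yields the $M$ values for pattern $\pi$. Applying $\mathcal R$ to one factor at a time takes $O(k\,m'^{\,k+1})$ operations. Summing over all patterns takes $O(k2^{\zeta k/2}M)=O(2^{\zeta k}M)$ time.

The map $\mathcal E$ is injective, so $mE\le W$. Both $2^kM$ and the number of monomials are therefore at most $2^kW^k\le N^{\delta/2}$. Encoding one factor at a time takes $O(k2^kW^{k+1})=O(N^\delta)$ time. ∎

### C. The Window Index

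**Theorem 4.** *Fix $\delta>0$ and $\kappa\ge16$. Any set of at most $N$ points in dimension $K\le\kappa\log N$ can be preprocessed in $O(N^{1+\delta})$ time and space so that the following holds. With probability at least $1-N^{-2}$, a query reports all points in a given window, or $\lceil\sqrt N\rceil$ of them if there are more. Its expected time is $O(N^{1-\eta})$, where*
$$\eta=2^{-O_\delta(\sqrt{\log\kappa}\,\log\log\kappa)}.$$

*Proof.* It suffices to assume $\delta\le1/10$ and obtain preprocessing cost $O(N^{1+3\delta})$. Use each coordinate and its negation, and replace values by ranks. The problem becomes reporting the points with $x_i<q_i$ for all $i\le K'=2K$.

*Reduction to Boolean vectors, following [6].* Let $g=\lceil\kappa^a\rceil$, where $a$ is a large constant depending on $\delta$. A node $(S,i)$ holds a point set and a coordinate. The root holds all points and has $i=1$. A node with $|S|\le g$ is scanned, and any other node with $i=K'+1$ is a *Boolean leaf*.

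At every remaining node, split $S$ along coordinate $i$ into $g$ slabs of size at most $2|S|/g$. Create an *advance* child $(S,i+1)$, in which each point is tagged with its slab number. Also create a *descent* child $(S',i)$ for each slab $S'$.

The query visits the advance child, tagged with its own slab number, and the descent child of its own slab. At a Boolean leaf, it seeks the points whose $K'$ tags are all smaller than its own. These points are answers. Conversely, each answer is found exactly once, along the path that descends precisely when it shares the query's slab.

The tag condition is orthogonality in $\{0,1\}^{gK'}$. For each tag, a point marks its value, and the query marks all values at least its own.

A path is described by a word with at most $K'$ advances and at most $J=\lceil\log N/\log(g/2)\rceil$ descents. For large $a$, the number of words is at most
$$\binom{K'+J+2}{J+1}\le N^{O(\log(\kappa\log g)/\log g)}\le N^\delta.$$
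Each data point, and each query, reaches at most one node per word. The total size of the Boolean leaves visited by a query is at most
$$N\sum_{j\ge0}\binom{K'+j}{j}(2/g)^j=N(1-2/g)^{-K'-1}=N^{1+O(\kappa/g)}.\tag{2}$$

*Searching a Boolean leaf.* Apply Lemma 5 with $C=2\kappa g$ and $\zeta=1/4$. Divide the vectors into groups of $s=2^{k/2}$, and the groups into batches of $M$. Fewer than $N^\delta$ vectors remain, and the query scans them.

For independent uniform bits $\xi_x,r_{li}$, assign to a group $G$ the polynomial over $\mathbb F_2$
$$f_G(y)=\sum_{x\in G}\xi_x\prod_{l=1}^k\Big(1+\sum_ir_{li}x_iy_i\Big).$$
The product equals 1 if $x$ and $y$ have disjoint supports. Otherwise it equals 1 with probability $2^{-k}$. Thus $f_G(y)=1$ with probability $1/2$ if $G$ contains an answer, and with probability at most $1/s$ if it does not.

Evaluate every batch by Lemma 5, and scan the groups with $f_G(y)=1$. With $O(\log N)$ independent copies, all answers are found with probability at least $1-N^{-2}$. Stop after $\lceil\sqrt N\rceil$ distinct answers.

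*Cost.* Each point belongs to at most $N^\delta$ nodes. Expanding and encoding the polynomials costs $O(N^\delta)$ per point, leaf and copy. The preprocessing cost is therefore $O(N^{1+3\delta})$.

By (2), the expected query time is, up to polylogarithmic factors,
$$N^{1+O(\kappa/g)}\big(2^{k/4}/s+1/s\big)+N^{2\delta}+s\sqrt N.$$
Here $2^{k/4}/s\le N^{-\nu/4}$. Since $\nu=g^{-o(1)}$ and $\kappa/g\le g^{-1/2}$, a large enough $a$ makes the total $O(N^{1-\nu/8})$. Finally, $\log C=O_\delta(\log\kappa)$, so $\eta=\nu/8$ has the stated form. ∎

**Corollary 2.** *Fix $c>1$ and $\delta>0$, and let $\kappa$ be a sufficiently large constant. Algorithm 1 can be implemented on a RAM with expected space $O(n^{1+\delta})$, expected query time $O(d\log n+n^{1-\kappa^{-o(1)}})$, and success probability $0.9-o(1)$.*

*Proof.* Take $K_u=0$, and index each level by Theorem 4 with $N=n$ and $\delta/2$. A given window holds more than $\sqrt n$ records with probability at most $2^{-\sqrt n}$. There are $O(n^\rho\log n)$ windows in expectation, and Lemma 1 gives $\rho=o(\eta)$ as $\kappa\to\infty$. ∎

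With the bound of [6], this argument gives sublinear time for large $\kappa$ only when $c>\sqrt2$.

### D. Concentrated Distances

Lemma 5 can also be applied directly to near neighbor search.

**Theorem 5.** *Fix $\delta\in(0,1/2)$, $\alpha\ge1$ and $\epsilon\in(0,1/16)$. For a given $r$, there is an index of size $O(n^{1+\delta})$ with the following property. If every data point is within distance $(1+\alpha\epsilon)r$ of the query, the index answers the $(r,1+\epsilon)$-NN query with probability at least $1-1/n$ in time $O(d\log n+n^{1-\eta})$, where*
$$\eta=2^{-O_{\delta,\alpha}(\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon))}=\epsilon^{o(1)}.$$

*Proof.* Map $o$ to the bit $\lfloor\langle g,o\rangle/r+b\rfloor\bmod2$, where $g\sim\gamma$ and $b$ is uniform in $[0,1)$. By the Fourier series of the triangle wave, points at distance $tr$ disagree with probability
$$\phi(t)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-\pi^2j^2t^2/2}}{j^2}.$$
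This function is increasing, and its derivative on $[1,1+\alpha]$ lies between positive constants. Put
$$\xi=\frac{\phi(1+\epsilon)-\phi(1)}3,\qquad z_0=\phi(1)+\xi,\qquad z_1=\phi(1+\alpha\epsilon)+\xi.$$

Use $O(\epsilon^{-2}\log n)$ independent bits, and let $z_o$ be the fraction on which $o$ and $q$ disagree. With probability at least $1-1/n$, every $z_o$ is within $\xi$ of its mean. Points within $r$ then have $z_o\le z_0$. Points beyond $(1+\epsilon)r$ have $z_o\in[z_0+\xi,z_1]$.

Since $(z_1-z_0)/\xi=O_\alpha(1)$, there is $\zeta=\zeta(\alpha)\in(0,1/3)$ with $1-\xi/(z_1-z_0)\le2^{-3\zeta}$. Apply Lemma 5 with this $\zeta$, $N=n$ and $C=O(\epsilon^{-2})$. The polynomial
$$P_o=\Big(\frac{z_1-z_o}{z_1-z_0}\Big)^k$$
has degree at most $k$ in the query bits and is nonnegative. It is at least 1 for near points and at most $2^{-3\zeta k}$ for far points.

Sum these polynomials over groups of $s=\lfloor2^{2\zeta k}\rfloor$ points. A group containing a near point has sum at least 1. A group of far points has sum less than 1. Evaluating all full batches takes $O(n2^{-\zeta k})$ time.

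Scan the fewer than $n^\delta$ remaining points, and one group with sum at least 1 if there is one. If a near point exists, this finds a point with $z_o<z_0+\xi$, which is a valid answer. Take $\eta=\zeta\nu$. ∎

The random instances of [4], with $d=\omega(\log n)$, satisfy the hypothesis with $\alpha=2$ with high probability. On them, list-of-points structures of subquadratic size require query time $n^{1-O(\epsilon)}$.

## VII. Conclusion

In the window model, the main theorem of DB-LSH can be improved to ratio $c$, polylogarithmic search time after projection, and near-linear space. The necessary projected dimension for linear schemes is $(\log n)^{c^2/(c^2-1)+o(1)}$. Without the model's assumption, window queries in dimension $\kappa\log n$ admit a saving of $\kappa^{-o(1)}$ in the exponent. It remains open whether this saving can reach the batch bound $1/O(\log\kappa)$, and whether Theorem 5 holds for arbitrary inputs.
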